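\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Minimax Redundancy of Monotone Binary Tree Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the minimax redundancy of leaf-centric and of depth-centric binary tree sources with monotone splitting probabilities. For each of the two classes we construct a polynomial-time code that exceeds the self-information of a tree with $n$ leaves by $O(n^{2/5})$ bits. The previous bound, obtained with grammar-based compression, was $O(n \log\log n/\log n)$. A matching minimax lower bound holds already for the average-case redundancy.
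\end{abstract}

\section{Introduction}

A universal code has to compress the output of every source from a given class without knowing which source is active. Its quality is measured by the redundancy, i.e., the amount by which the code length exceeds the self-information. For strings of length $n$, the grammar-based codes of Kieffer and Yang \cite{KY} lose $O(n\log\log n/\log n)$ bits on every finite state source. Codes that are designed for a particular class can do much better, even if the class has many parameters. For instance, Shamir \cite{Sh} showed that for memoryless sources with nonincreasing letter probabilities over an alphabet of size $O(n)$, an average loss of $O(n^{1/3+\eps})$ bits is achievable.

Less is known for binary trees. A \emph{leaf-centric} source \cite{KYS,ZYK} generates a tree from the top down: a node with $i+j$ leaves below it passes $i$ of them to its left child and $j$ to its right child with probability $\sigma(i,j)$. A \emph{depth-centric} source \cite{ZYK} chooses the depths of the two subtrees in the same way. Some assumption on $\sigma$ is needed for universal coding. Indeed, there are $2^{n-2}$ trees with $n$ leaves whose inner nodes form a path, and each of them has probability one for some leaf-centric source. Zhang, Yang, and Kieffer \cite{ZYK} obtained universal codes for sources that produce balanced trees. Hucke and Lohrey \cite{HL} (see also the journal version \cite{GHLS}) introduced the condition
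\begin{equation}\label{eq-mono}
\sigma(i,j)\ge\sigma(i+1,j)\quad\text{and}\quad\sigma(i,j)\ge\sigma(i,j+1)\qquad\text{for all } i,j,
\end{equation}
which also admits very unbalanced trees. We call such sources \emph{monotone}. Random binary search trees and uniformly random trees are examples. It is shown in \cite{HL} that monotone sources have the so-called strong domination property, and that for sources with this property a code based on tree straight-line programs loses $O(n\log\log n/\log n)$ bits on trees with $n$ leaves. Munro, Nicholson, Seelbach Benkner, and Wild \cite{MNSW} obtained the same bound for monotone sources with a representation that supports queries in constant time. We are not aware of a better published bound, or of a lower bound, for these classes.

In these papers, \eqref{eq-mono} serves to compare the probability of a tree with the probabilities of its pieces. We ask how much the condition itself is worth: how many bits does it cost not to know $\sigma$, if one knows that $\sigma$ is monotone? There are still $\Theta(n^2)$ free parameters. The answer turns out to be $\Theta(n^{2/5})$, in the following sense.
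\begin{itemize}
\item For each of the two kinds of sources there is a polynomial-time encoder that loses $O(n^{2/5})$ bits on every tree with $n$ leaves, uniformly over all monotone $\sigma$ (Theorem~\ref{thm-upper}). Per leaf, the worst-case redundancy on trees of size or depth $m$ thus drops from $O(\log\log m/\log m)$ to $O(m^{-3/5})$.
\item For every encoder and all large $m$, some monotone source has average-case redundancy $\Omega(m^{-3/5})$ per leaf. In the leaf-centric case, a single source works for all large $m$ (Theorem~\ref{thm-leaf}). In the depth-centric case, our source depends on $m$ (Theorem~\ref{thm-depth}).
\end{itemize}
Hucke and Lohrey ask whether their rate can be improved to $O(1/\log m)$. Our upper bound goes well beyond this for the two classes for which they establish strong domination. It says nothing about other strongly dominated sources, and our code does not support queries.

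The exponent can be guessed from random binary search trees. Nodes with about $k$ leaves have about $k^2$ possible splits, and \eqref{eq-mono} leaves room to change the probability of each split by a relative amount of about $1/k$. A given split occurs about $n/k^3$ times, so the change is visible if $n/k^3\ge k^2$. For $k=n^{1/5}$ this gives $n^{2/5}$ bits that a code has to learn. Section~\ref{sec-lower} turns this into a proof, using a hypercube of sources as in \cite{As} and a counting argument in the style of Rissanen \cite{Ri}.

The main work is to show that no monotone source and no tree is worse. This rests on two facts from Section~\ref{sec-structure}. Monotonicity is preserved when we condition on both subtrees being large, and the split distribution of a node cannot oscillate much, even where it is small. In Section~\ref{sec-upper} we use them to describe the relevant probabilities with few bits. Two known ideas enter here: the approximation of monotone functions on dyadic cells, see Gao and Wellner \cite{GW}, and the analysis of two-part codes by unbiased random rounding, due to Barron, Huang, Li, and Luo \cite{BHLL}; see also \cite{CB}.

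\section{Preliminaries}

We first collect some standard tools (Section~\ref{sec-tools}) and then define tree sources in a way that covers both kinds at once (Section~\ref{sec-trees}). The set $\N$ contains $0$, and $1$ counts as a power of two. From now on, all constants hidden in the $O$-notation are absolute. The \emph{variation} of a sequence $(x_i)$ is $\sum_i|x_{i+1}-x_i|$.

\subsection{Prefix codes and random rounding}\label{sec-tools}

The word lengths $\ell_1,\ell_2,\ldots$ of a prefix code satisfy Kraft's inequality $\sum_i 2^{-\ell_i}\le1$. Conversely, consider a random process that makes a sequence of finite choices. Arithmetic coding yields a prefix code for its terminating runs, in which a run of probability $q>0$ gets at most $-\log_2q+2$ bits \cite{CT}.

Hoeffding's inequality \cite{Ho} states that a sum $X$ of $N$ independent $\{-1,1\}$-valued random variables satisfies $\Pr[X\le\Ex X-\delta N]\le e^{-\delta^2N/2}$ for $\delta\ge0$.

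The \emph{random rounding} of a real number $x\ge0$ is the random variable with values in $\{\lfloor x\rfloor,\lceil x\rceil\}$ and expectation $x$. Its variance is at most $\min\{1,x\}$.

\subsection{Trees, tree sources, and tree encoders}\label{sec-trees}

Let $\T$ be the set of ordered rooted trees in which every inner node has two children. The size $|t|$ of $t\in\T$ is its number of leaves, and $\T_n$ is the set of trees of size $n$. The depth $d(t)$ is the maximal number of edges on a path from the root to a leaf. We define the \emph{rank} of a tree and an operation $\oplus$ as follows:
\begin{itemize}
\item In the \emph{leaf-centric case}, the rank of $t$ is $|t|$, and $i\oplus j=i+j$.
\item In the \emph{depth-centric case}, the rank of $t$ is $d(t)+1$, and $i\oplus j=\max\{i,j\}+1$.
\end{itemize}
Thus, depths are shifted by one compared to \cite{HL}. Unless a case is named, all statements apply to both. The rank of $t$ is at most $|t|$. Let $\F_m$ be the finite set of trees of rank $m$.

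The rank of a node is the rank of the subtree rooted in it. An inner node has \emph{split} $(i,j)$ if its left and right child have ranks $i$ and $j$. Its own rank is then $i\oplus j$. For $m\ge2$ let $S_m=\{(i,j)\mid i,j\ge1,\ i\oplus j=m\}$. Put
\[
u(m,i)=\begin{cases}\max\{m-i,i\}&\text{in the leaf-centric case,}\\ \max\{m-1,i\}&\text{in the depth-centric case.}\end{cases}
\]
If $(i,j)\in S_m$ and $i\le j$, then $j=u(m,i)$. Moreover, $u(m,i)\ge i$, and $u(m,i)$ is nondecreasing in $m$.

A \emph{splitting rule} is a mapping $\sigma$ from pairs of positive integers to $[0,1]$ whose values on $S_m$ sum to one for every $m\ge2$. It is \emph{monotone} if it satisfies \eqref{eq-mono}. Let $P_\sigma(t)$ be the product of the values of $\sigma$ at the splits of all inner nodes of $t$. Then $P_\sigma$ is a probability distribution on each $\F_m$.

\begin{example}\label{ex-sources}
The rule $\sigma(i,j)=1/|S_{i\oplus j}|$ is monotone, since $|S_m|$ is $m-1$ in the leaf-centric case and $2m-3$ in the depth-centric case. In the former case it is the binary search tree model. The uniform distribution on $\T_n$ comes from the leaf-centric rule $|\T_i|\,|\T_j|/|\T_{i+j}|$, which is monotone because the Catalan numbers are log-convex. The critical $\beta$-splitting rule $(1/i+1/j)/(2H_{i+j-1})$, where $H_\ell$ is the $\ell$-th harmonic number, is monotone as well. See \cite{SLW} for these three models.
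\end{example}

A \emph{tree encoder} is an injective mapping $E:\T\to\{0,1\}^*$ with prefix-free range. Following \cite{HL,ZYK}, its worst-case and average-case redundancy are
\begin{align*}
R(E,\sigma,m)&=\max_t\ \frac{|E(t)|+\log_2P_\sigma(t)}{|t|},\\
\overline R(E,\sigma,m)&=\sum_t P_\sigma(t)\cdot\frac{|E(t)|+\log_2P_\sigma(t)}{|t|},
\end{align*}
where $t$ ranges over the trees in $\F_m$ with $P_\sigma(t)>0$. Clearly $\overline R\le R$.

\section{The structure of monotone sources}\label{sec-structure}

A tree may have many nodes of large rank. By the following well-known observation, only few of them have two large children.

\begin{lemma}\label{lem-count}
A tree $t$ has at most $|t|/k$ nodes whose children both have rank at least $k$.
\end{lemma}

\begin{proof}
We show by induction that at most $\max\{0,|t|/k-1\}$ nodes have two subtrees of size at least $k$. This is clear for a single leaf. Otherwise let $t_1,t_2$ be the subtrees of the root. If both have size at least $k$, we get the bound $1+(|t_1|/k-1)+(|t_2|/k-1)=|t|/k-1$. If not, neither the root nor the smaller subtree contributes.
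\end{proof}

\subsection{Conditioning on large subtrees}

Fix a monotone rule $\sigma$. Let $\tau_k(m)$ be the sum of $\sigma(i,j)$ over all $(i,j)\in S_m$ with $i,j\ge k$. We have $\tau_1(m)=1$, $\tau_k(m)=0$ for $m<k\oplus k$, and $\tau_k(k\oplus k)=\sigma(k,k)$. If $\sigma(k,k)>0$, we define
\[
\sigma_k(i,j)=\frac{\sigma(i,j)}{\tau_k(i\oplus j)}\qquad(i,j\ge k).
\]

\begin{lemma}\label{lem-cond}
Let $\sigma$ be monotone and $\sigma(k,k)>0$.
\begin{enumerate}[(i)]
\item The mapping $\sigma_k$ is well-defined and nonincreasing in both arguments. For $m\ge k\oplus k$, its values on the pairs $(i,j)\in S_m$ with $i,j\ge k$ sum to one.
\item The quotient $\tau_{2k}(m)/\tau_k(m)$ is nondecreasing for $m\ge k\oplus k$.
\item If $M\ge1$ is an integer and $i,j\ge k+M-1$, then $\sigma_k(i,j)\le1/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m\ge k\oplus k$ we have
\[
\tau_k(m)=1-\sum_{1\le i<k}\big(\sigma(i,u(m,i))+\sigma(u(m,i),i)\big).
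\]
Every summand is nonincreasing in $m$. Hence $\tau_k(m)$ is nondecreasing and at least $\sigma(k,k)>0$. This gives (i).

The quotient in (ii) is zero for $m<2k\oplus2k$. For all other $m$ it equals
\[
1-\sum_{k\le i<2k}\big(\sigma_k(i,u(m,i))+\sigma_k(u(m,i),i)\big),
\]
which is nondecreasing by (i).

For (iii), let $m=k\oplus(k+M-1)$. There are at least $M$ pairs $(i',j')\in S_m$ with $i',j'\ge k$, and all of them satisfy $i',j'\le k+M-1$. By (i), we get $1\ge M\cdot\sigma_k(i,j)$.
\end{proof}

\subsection{The variation of a split distribution}

In the leaf-centric case, \eqref{eq-mono} does not compare any two elements of $S_m$. Together with the normalization, it nevertheless restricts how $\sigma$ varies along $S_m$.

\begin{lemma}\label{lem-var}
Let $\sigma$ be monotone, $\sigma(k,k)>0$, $m\ge k\oplus k$, and $c>0$. For $i\ge k$ let $g(i)=\sigma_k(i,u(m,i))$. Then the sequence $h(i)=\min\{g(i),c\}$ has variation at most $3c$. The same holds for $g(i)=\sigma_k(u(m,i),i)$.
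\end{lemma}

\begin{proof}
By symmetry we only treat the first statement. We show that the upward steps of $h$ sum to at most $c$. Since $0\le h\le c$, the downward steps then sum to at most $2c$.

If $u(m,i+1)\ge u(m,i)$, then $g(i+1)\le g(i)$. Hence, an upward step from $i$ to $i+1$ can only occur in the leaf-centric case and only if $2i+2\le m$. Assume that $h$ has an upward step, and let the last one go from $p$ to $p+1$. Then $2p+2\le m$ and $h(p)=g(p)<c$. Put
\[
x_i=\sigma_k(i,m-i)\quad(k\le i\le m-k),\qquad y_i=\sigma_k(i,m-1-i)\quad(k\le i<m-k).
\]
By Lemma~\ref{lem-cond}(i), both sequences sum to one, and $y_i\ge\max\{x_i,x_{i+1}\}$. Therefore
\[
1\ \ge\ \sum_{i=k}^{p-1}\max\{x_i,x_{i+1}\}+\sum_{i=p}^{m-k-1}x_{i+1}\ =\ 1-x_p+\sum_{i=k}^{p-1}\max\{0,x_{i+1}-x_i\}.
\]
We have $g(i)=x_i$ for $i\le p$. So the upward steps of $g$ between $k$ and $p$, and hence those of $h$, sum to at most $g(p)$. The last upward step of $h$ is at most $c-g(p)$.
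\end{proof}

\section{Tree compression with rounded tables}\label{sec-upper}

Our code has two parts. The first part describes some tables of weights, and the second part encodes the tree with these weights. We begin with the description of a single table.

\subsection{Describing regular matrices}\label{sec-matrices}

Let $N$ and $M$ be powers of two. All matrices in this subsection have $N$ rows and $M$ columns. Functions, inequalities, expectations, and variances are applied entrywise, and $\avg(A)$ is the average of the entries of $A$.

Consider a matrix with entries in $[0,1]$ whose columns are either all nondecreasing or all nonincreasing. We call such a matrix $A$
\begin{itemize}
\item \emph{tame} if every row of $A$ has variation at most $9$, and
\item \emph{regular} if for every $c>0$, every row of $\min\{A,c\}$ has variation at most $3c$.
\end{itemize}
We treat tame matrices first. Fix a real number $W$ with $1\le W\le N$. For a power of two $b$ let
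\[
K_b=b\cdot\min\{b,M\},\qquad\Delta_b=\sqrt{K_b/W},\qquad Y_b=\sqrt{WK_b}\,/\,b.
\]
We call $b$ a \emph{level} if $K_b\le W$. Then $b\le N$, and $1$ is a level. For a level $b$, divide the rows into $b$ intervals of equal length and the columns into $\min\{b,M\}$ intervals of equal length. This gives a partition $\cP_b$ of the positions into $K_b$ \emph{cells}.

A \emph{$W$-description} $z$ consists of a number $z_C\in\N$ for every cell $C$ of every level. It defines the nonnegative matrix
\[
X_z=\sum_b\ \sum_{C\in\cP_b}\Delta_b\,z_C\,\mathbf 1_C,
\]
where $\mathbf 1_C$ is the indicator matrix of $C$. We fix the following probability distribution on $W$-descriptions, which is a product of geometric distributions:
\[
\pi(z)=\prod_b\ \prod_{C\in\cP_b}\frac{K_b}{K_b+Y_b}\Big(\frac{Y_b}{K_b+Y_b}\Big)^{z_C}.
\]

\begin{lemma}\label{lem-tame}
For every tame matrix $A$ there is a random $W$-description $z$ such that $\Ex X_z\le A$ and, for both $\theta\in\{3/8,3/7\}$,
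\[
\Ex[-\ln\pi(z)]+W\cdot\avg\big(\Ex e^{-X_z}-e^{-A}\big)\le O(W^\theta M^{2-4\theta}).
\]
\end{lemma}

\begin{proof}
For a level $b$, let $A^{(b)}$ be obtained from $A$ by replacing every entry with the minimum of its cell in $\cP_b$. Let $A^{(1/2)}=0$. We claim that
\begin{equation}\label{eq-approx}
\avg(A-A^{(b)})\le10/b.
\end{equation}
This is trivial for $b=1/2$. Otherwise consider a cell $H\times I\in\cP_b$. There is a row $s_H\in H$, the first or the last one, in which every column attains its minimum over $H$. For $(s,p)\in H\times I$, the entry of $A-A^{(b)}$ is at most $A(s,p)-A(s_H,p)$ plus the variation of row $s_H$ on $I$. The first term has average at most $1/b$, because the variations of a column on the $b$ row intervals sum to at most one. The second term vanishes if $b\ge M$. If $b<M$, its average is at most $9/b$. This proves \eqref{eq-approx}.

For $C\in\cP_b$ let $\gamma_C\in[0,1]$ be the constant value of $A^{(b)}-A^{(b/2)}$ on $C$. Let $z_C$ be the random rounding of $\gamma_C/\Delta_b$, independently for all cells. If $b^*$ is the largest level, then $\Ex X_z=A^{(b^*)}\le A$. Applying \eqref{eq-approx} to $b/2$ gives
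\begin{equation}\label{eq-sum}
\sum_{C\in\cP_b}\Ex z_C\le\frac{20K_b}{b\,\Delta_b}=20Y_b.
\end{equation}
Let $U_b=K_b^{1-2\theta}Y_b^{2\theta}$, and note that $\min\{K_b,Y_b\}\le U_b$. We bound both terms of the lemma by $O(\sum_bU_b)$.

We use $\ln(1+x)\le x^\beta/\beta$, which holds for $0<\beta\le1$, with $\beta=2\theta$ and $\beta=1-2\theta$. Together with \eqref{eq-sum} it yields
\[
\Ex[-\ln\pi(z)]\le\sum_b\Big(K_b\ln\Big(1+\frac{Y_b}{K_b}\Big)+20Y_b\ln\Big(1+\frac{K_b}{Y_b}\Big)\Big)\le O\Big(\sum_bU_b\Big).
\]
The first two derivatives of $e^{-x}$ have absolute value at most one for $x\ge0$. Hence
\[
\Ex e^{-X_z}-e^{-A}\le\Var(X_z)+(A-A^{(b^*)}).
\]
By independence, $W\Delta_b^2=K_b$, and \eqref{eq-sum}, we have
\[
W\cdot\avg(\Var(X_z))=\sum_b\sum_{C\in\cP_b}\Var(z_C)\le\sum_b\min\{K_b,20Y_b\}\le20\sum_bU_b.
\]
The maximality of $b^*$ gives $W<4K_{b^*}$, and thus $W/b^*\le\min\{4K_{b^*},2Y_{b^*}\}$. With \eqref{eq-approx} we get $W\cdot\avg(A-A^{(b^*)})\le40\,U_{b^*}$.

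Finally, $U_b=W^\theta b^{2-4\theta}$ for $b\le M$, and $U_b=W^\theta M^{1-\theta}b^{1-3\theta}$ for $b\ge M$. Since $1/3<\theta<1/2$, these numbers decrease geometrically on both sides of $b=M$. So $\sum_bU_b\le O(W^\theta M^{2-4\theta})$.
\end{proof}

We handle a regular matrix by cutting its logarithm into tame layers. A \emph{description} is a tuple $z=(z_r)$ that contains an $Ne^{-r}$-description $z_r$ for every integer $r$ with $0\le r\le\ln N$. We put
\[
\pi(z)=\prod_r\pi(z_r),\qquad G_z=\exp\Big(-\sum_rX_{z_r}\Big).
\]
All entries of $G_z$ lie in $(0,1]$.

\begin{lemma}\label{lem-regular}
For every regular matrix $G$ there is a random description $z$ such that $\Ex\ln G_z\ge\ln G$, $\Ex G_z\ge G$, and, for both $\theta\in\{3/8,3/7\}$,
\begin{equation}\label{eq-cost}
\Ex[-\ln\pi(z)]+N\cdot\avg(\Ex G_z-G)\le O(N^\theta M^{2-4\theta}).
\end{equation}
\end{lemma}

\begin{proof}
For $r\in\N$ let $A_r=\min\{1,\max\{0,-\ln G-r\}\}$, where $\ln0=-\infty$. Then $-\ln G=\sum_rA_r$. The matrix $A_r$ arises from $\min\{G,e^{-r}\}$ by applying the function $y\mapsto\min\{1,-\ln y-r\}$. On $[0,e^{-r}]$ this function is nonincreasing and has Lipschitz constant $e^{r+1}$. Hence the rows of $A_r$ have variation at most $3e<9$, and $A_r$ is tame.

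For $r\le\ln N$ choose $z_r$ by applying Lemma~\ref{lem-tame} to $A_r$ and $W=Ne^{-r}$, independently for different $r$. Then $\Ex\ln G_z\ge\ln G$, and Jensen's inequality gives $\Ex G_z\ge G$.

Fix a position. Let $y_r$ be the entry of $e^{-A_r}$ at this position. Let $x_r$ be the entry of $\Ex e^{-X_{z_r}}$ if $r\le\ln N$, and $x_r=1$ otherwise. Again by Jensen's inequality, $y_r\le x_r\le1$. The entry of $\Ex G_z-G$ is
\[
\prod_rx_r-\prod_ry_r=\sum_r\Big(\prod_{q<r}y_q\Big)(x_r-y_r)\Big(\prod_{q>r}x_q\Big).
\]
If $x_r\ne y_r$, then $y_r<1$, and the definition of the layers implies $y_q=1/e$ for all $q<r$. So the sum is at most $\sum_re^{-r}(x_r-y_r)$. By Lemma~\ref{lem-tame}, the left-hand side of \eqref{eq-cost} is therefore at most
\[
\sum_{r\le\ln N}O\big((Ne^{-r})^\theta M^{2-4\theta}\big)+\sum_{r>\ln N}Ne^{-r}\le O(N^\theta M^{2-4\theta}).\qedhere
\]
\end{proof}

\subsection{Generating trees from tables}\label{sec-process}

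Fix a size $n\ge2$ and a rank $m_0\le n$. For every power of two $k\le n$, let $N_k$ be the least power of two with $N_k\ge n/k$. For every power of two $M\le k$ let
\[
I_{k,M}=\{k+M-1,\ldots,k+2M-2\}.
\]
For fixed $k$, these intervals are disjoint and cover $\{k,\ldots,2k-1\}$. We associate with $k$ the following \emph{tables}, each with $N_k$ rows:
\begin{itemize}
\item for every power of two $M\le k$, a \emph{left table} and a \emph{right table}, whose $M$ columns are indexed by $I_{k,M}$, and
\item a \emph{$*$-table} with one column.
\end{itemize}
From now on, $z$ denotes a tuple with one description for each table, and $\pi(z)$ is the product of their probabilities. Thus $z$ fills every table with a positive matrix.

Given $z$, we grow a random tree from a root of rank $m_0$. As long as there are childless nodes of rank at least two, we take the leftmost among those of maximal rank $m$. We determine its split by going through the \emph{stages} $k=1,2,4,\ldots$. The \emph{options} in stage $k$ are the splits $(i,j)\in S_m$ with $k\le\min\{i,j\}<2k$ and, if $m\ge2k\oplus2k$, the symbol $*$. If a split is chosen, the node gets two children with these ranks. If $*$ is chosen, we continue with stage $2k$. Stage $k$ is only reached if $m\ge k\oplus k$, so it always has an option.

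One execution of a stage is called a \emph{step}. Suppose that the current step is the $s$-th execution of stage $k$ in the whole run. If $s>N_k$, the run fails. Otherwise we assign to every option a position in row $s$ of one of the tables of $k$:
\begin{itemize}
\item A split $(i,j)$ with $i\le j$ gets column $i$ of the left table that has this column.
\item A split $(i,j)$ with $i>j$ gets column $j$ of the right table that has this column.
\item The option $*$ gets the only column of the $*$-table.
\end{itemize}
The \emph{weight} $w_z(o)$ of an option $o$ is the entry at its position, divided by the number of columns of the table. We choose an option with probability proportional to its weight.

In every run, the nodes are treated in order of nonincreasing rank, and no position is assigned twice. Every tree $t\in\T_n$ of rank $m_0$ is produced by exactly one sequence of choices, which does not depend on $z$. This run executes stage $k$ once for each node whose children both have rank at least $k$. By Lemma~\ref{lem-count}, it does not fail. Let $q_z(t)$ be its probability. For a step $v$ of the run, let $O_v$ be the set of options and $o_v$ the chosen one. Define
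\[
\Phi_t(z)=-\ln\pi(z)+\sum_v\Big(-\ln w_z(o_v)-1+\sum_{o\in O_v}w_z(o)\Big).
\]
Applying $\ln x\le x-1$ to the total weight in each step, we get
\begin{equation}\label{eq-phi}
-\ln\big(\pi(z)\,q_z(t)\big)\le\Phi_t(z).
\end{equation}

\subsection{Universal source coding for monotone sources}

\begin{lemma}\label{lem-main}
Let $\sigma$ be monotone, and let $t\in\T_n$ have rank $m_0$ and $P_\sigma(t)>0$. Then there is a random $z$ with $\Ex\Phi_t(z)\le-\ln P_\sigma(t)+O(n^{2/5})$.
\end{lemma}

\begin{proof}
We first fill the tables with the true conditional probabilities. If the run for $t$ never executes stage $k$, we fill the tables of $k$ with ones. Otherwise $t$ has a split $(i,j)$ with $i,j\ge k$, and hence $\sigma(k,k)\ge\sigma(i,j)>0$. Let $m_1\ge\cdots\ge m_\ell$ be the ranks of the nodes for which stage $k$ is executed, and put $m_s=m_\ell$ for $\ell<s\le N_k$. In row $s$ and column $i\in I_{k,M}$ of the left and the right table we write
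\[
M\cdot\sigma_k(i,u(m_s,i))\qquad\text{and}\qquad M\cdot\sigma_k(u(m_s,i),i),
\]
respectively. In row $s$ of the $*$-table we write $\tau_{2k}(m_s)/\tau_k(m_s)$.

All these matrices are regular. Their entries lie in $[0,1]$ by Lemma~\ref{lem-cond}(iii) and $\tau_{2k}\le\tau_k$. Their columns are monotone in a common direction by Lemma~\ref{lem-cond}(i) and (ii). The condition on the rows is Lemma~\ref{lem-var}, applied with $c/M$.

Let $w(o)$ be the weights given by these matrices. In stage $k$ at a node of rank $m$, a split $(i,j)$ has weight $\sigma_k(i,j)$ and $*$ has weight $\tau_{2k}(m)/\tau_k(m)$. Hence $\sum_{o\in O_v}w(o)=1$ for every step $v$. If the node receives its split $(i,j)$ in stage $k$, the weights of the options chosen for it have product
\[
\frac{\tau_2(m)}{\tau_1(m)}\cdot\frac{\tau_4(m)}{\tau_2(m)}\cdots\frac{\tau_k(m)}{\tau_{k/2}(m)}\cdot\frac{\sigma(i,j)}{\tau_k(m)}=\sigma(i,j).
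\]
Therefore $\prod_vw(o_v)=P_\sigma(t)$.

Choose $z$ by applying Lemma~\ref{lem-regular} independently to every table. Since $\Ex\ln w_z(o_v)\ge\ln w(o_v)$, we obtain
\[
\Ex\Phi_t(z)+\ln P_\sigma(t)\le\Ex[-\ln\pi(z)]+\sum_v\sum_{o\in O_v}\big(\Ex w_z(o)-w(o)\big).
\]
Every position occurs at most once in the double sum. We may add the missing positions, because they contribute nonnegative terms by Lemma~\ref{lem-regular}. Each table then contributes exactly the left-hand side of \eqref{eq-cost}. Since $N_k<2n/k$, the tables of $k$ together contribute at most
\[
O\Big(\sum_{M\le k}N_k^\theta M^{2-4\theta}\Big)\le O(n^\theta k^{2-5\theta}),
\]
where $M$ ranges over powers of two. We take $\theta=3/8$ for $k\le n^{1/5}$ and $\theta=3/7$ for larger $k$. As $k$ also ranges over powers of two, the total is
\[
O\Big(\sum_{k\le n^{1/5}}n^{3/8}k^{1/8}+\sum_{k>n^{1/5}}n^{3/7}k^{-1/7}\Big)\le O(n^{2/5}).\qedhere
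\]
\end{proof}

\begin{theorem}\label{thm-upper}
In the leaf-centric as well as in the depth-centric case, there is a tree encoder $E$ such that
\[
|E(t)|\le-\log_2P_\sigma(t)+O(|t|^{2/5})
\]
for all monotone rules $\sigma$ and all trees $t$ with $P_\sigma(t)>0$. In particular, $R(E,\sigma,m)\le O(m^{-3/5})$. Encoding and decoding take deterministic time polynomial in $|t|$.
\end{theorem}

\begin{proof}
The code word of $t$ starts with prefix-free encodings of $n=|t|$ and of the rank $m_0$ of $t$, which take $O(\log(n+1))$ bits. For $n=1$ we are done. Otherwise the encoder selects a tuple $z$. It appends the arithmetic code of $(z,t)$ for the process that draws $z$ from $\pi$ by biased coin tosses and then runs as in Section~\ref{sec-process}. This is a prefix code. By \eqref{eq-phi}, its length is at most $\Phi_t(z)/\ln2+O(\log n)$. If $z$ minimizes $\Phi_t$ up to an additive constant, Lemma~\ref{lem-main} gives the length bound for all monotone $\sigma$ simultaneously. The bound on $R$ follows from $|t|\ge m$ for $t\in\F_m$.

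It remains to find a sufficiently good $z$, and to do the coding, in polynomial time.

\emph{Finding a rule.} The proof of Lemma~\ref{lem-main}, including its use of Lemmas~\ref{lem-cond} and~\ref{lem-var}, only involves the values $\sigma(i,j)$ with $i\oplus j\le6n$. So it applies to every table of such values that satisfies the normalization and \eqref{eq-mono} in this range. These are polynomially many linear constraints. We add the constraints $\sigma(i,j)\ge1/(12n^2)$. If $\sigma$ is any monotone rule, then
\[
\Big(1-\frac1n\Big)\sigma(i,j)+\frac1{n\,|S_{i\oplus j}|}
\]
satisfies all constraints and gives $t$ probability at least $P_\sigma(t)/e$. On $[1/(12n^2),1]$, the function $\ln$ is within $1/n$ of the minimum of polynomially many rational affine functions (approximate tangents at equally spaced points). Replacing $\ln$ by this minimum turns the maximization of $\ln P_\sigma(t)$ into a linear program of polynomial size. An optimal solution $\sigma^*$ satisfies $P_{\sigma^*}(t)\ge e^{-3}P_\sigma(t)$ for all monotone $\sigma$.

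\emph{Finding $z$.} Take the random $z$ that Lemma~\ref{lem-main} provides for $\sigma^*$. It has polynomially many coordinates. They are independent random roundings of explicitly given numbers of size $O(\sqrt n)$, and $\Phi_t$ is polynomially bounded for coordinates of this size. Replacing these numbers by nonnegative rational approximations with a suitable inverse polynomial error thus changes $\Ex\Phi_t(z)$ by at most one. The function $\Phi_t$ is an affine function of $z$ plus polynomially many weights, and each weight is a product of functions of single coordinates. Hence its conditional expectations can be computed in polynomial time with any inverse polynomial error. We fix the coordinates one by one, always taking the value with the smaller computed conditional expectation. The result satisfies $\Phi_t(z)\le-\ln P_{\sigma^*}(t)+O(n^{2/5})$.

\emph{Coding.} The run that produces $(z,t)$ consists of polynomially many choices among polynomially many options. All weights and coin probabilities involved are at least $e^{-O(\log^2n)}$. Encoder and decoder round the probabilities down to rational numbers with a suitable inverse polynomial relative error. This costs $O(1)$ bits in total, and arithmetic coding can then be carried out exactly in polynomial time.
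\end{proof}

\section{Lower bounds}\label{sec-lower}

We now show that the exponent in Theorem~\ref{thm-upper} is optimal. In both cases, the hard sources differ only in how they order the two children of a node.

\subsection{Perturbing symmetric sources}

Let $\sigma_0$ be a splitting rule with $\sigma_0(i,j)=\sigma_0(j,i)$, and let $\delta_{ij}\in[0,1]$ for $i<j$. For a family $\eps=(\eps_{ij})_{i<j}$ of signs $\pm1$, define the rule $\sigma_\eps$ by $\sigma_\eps(i,i)=\sigma_0(i,i)$ and
\[
\sigma_\eps(i,j)=(1+\eps_{ij}\delta_{ij})\,\sigma_0(i,j),\qquad\sigma_\eps(j,i)=(1-\eps_{ij}\delta_{ij})\,\sigma_0(i,j)\qquad(i<j).
\]
Let $\nu_{ij}(t)$ be the number of nodes of $t$ with split $(i,j)$ or $(j,i)$.

\begin{lemma}\label{lem-cube}
Let $c\ge1$, and let $J$ be a finite set of at least $32$ pairs $(i,j)$ with $i<j$. Assume that a random tree $t\in\F_m$ with distribution $P_{\sigma_0}$ satisfies
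\begin{enumerate}[(i)]
\item $\Ex|t|\le cm$, and
\item $\Pr[\nu_{ij}(t)\,\delta_{ij}^2<8]\le1/32$ for all $(i,j)\in J$.
\end{enumerate}
Let $E$ be a tree encoder, and choose the signs independently and uniformly. Then, with probability at least $1-e^{-|J|/16}$,
\[
\overline R(E,\sigma_\eps,m)\ge\frac1m\Big(\frac{|J|}{256\,c}-2\Big).
\]
\end{lemma}

\begin{proof}
Write $P_\eps$ for $P_{\sigma_\eps}$. We can sample from $P_\eps$ as follows. Draw $t_0$ from $P_{\sigma_0}$. Then, independently at every node whose children have ranks $i<j$, put the child of rank $i$ on the left with probability $(1+\eps_{ij}\delta_{ij})/2$ and on the right otherwise. By induction on the rank, the resulting tree has distribution $P_\eps$. Its size and its numbers $\nu_{ij}$ are those of $t_0$.

Given a tree, we guess $\eps_{ij}=1$ if the split $(i,j)$ occurs more often than $(j,i)$, and $\eps_{ij}=-1$ otherwise. Conditioned on $t_0$, Hoeffding's inequality bounds the error probability by $\exp(-\nu_{ij}(t_0)\delta_{ij}^2/2)$. By (ii), the guess for a pair in $J$ is wrong with probability at most $1/32+e^{-4}<1/16$. Let $B_\eps$ be the set of trees in $\F_m$ for which at most $|J|/4$ of these guesses are wrong. Markov's inequality gives $P_\eps(B_\eps)\ge3/4$ for every $\eps$.

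Let $Q(t)=2^{-|E(t)|}$, so that $\sum_tQ(t)\le1$. For a fixed tree $t$ and random signs, Hoeffding's inequality gives $\Pr[t\in B_\eps]\le e^{-|J|/8}$. Hence $Q(B_\eps)$ has expectation at most $e^{-|J|/8}$. With probability at least $1-e^{-|J|/16}$ we therefore have $Q(B_\eps)\le e^{-|J|/16}$. Fix such an $\eps$.

The trees $t\in B_\eps$ with $P_\eps(t)\le e^{|J|/16}Q(t)/4$ have total probability at most $1/4$. By (i), the same holds for the trees with $|t|>4cm$. So, with probability at least $1/4$, we have both $|t|\le4cm$ and
\[
|E(t)|+\log_2P_\eps(t)=\log_2\frac{P_\eps(t)}{Q(t)}\ge\frac{|J|}{16}-2\ge0.
\]
These trees contribute at least $(|J|/16-2)/(16cm)$ to $\overline R(E,\sigma_\eps,m)$. Because $\log_2x\le x$ and $|t|\ge m$, every other tree contributes at least $-Q(t)/m$. Summing up proves the lemma.
\end{proof}

\subsection{Leaf-centric binary tree sources}

\begin{theorem}\label{thm-leaf}
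There is a constant $\alpha>0$ such that for every tree encoder $E$ there is a monotone leaf-centric rule $\sigma$ with $\overline R(E,\sigma,m)\ge\alpha\,m^{-3/5}$ for all sufficiently large $m$.
\end{theorem}

\begin{proof}
Let $\sigma_0(i,j)=1/(i+j-1)$ and $\delta_{ij}=1/(2(i+j))$. On $S_\ell$, the values of $\sigma_\eps$ are at least
\[
\frac1{\ell-1}\Big(1-\frac1{2\ell}\Big)=\frac1\ell\Big(1+\frac1{2(\ell-1)}\Big),
\]
and on $S_{\ell+1}$ they are at most $\frac1\ell\big(1+\frac1{2(\ell+1)}\big)$. So every $\sigma_\eps$ is monotone. Let
\[
J_m=\{(i,j)\mid 1\le i<j,\ i+j\le m^{1/5}/2\}.
\]
Then $|J_m|=\Theta(m^{2/5})$, and condition (i) of Lemma~\ref{lem-cube} holds with $c=1$.

To verify (ii), let $(i,j)\in J_m$ and $\ell=i+j\ge3$. We count subtrees by locally dependent events, as in \cite{De}. Arrange $m$ leaves in a row and give the $m-1$ gaps between them independent uniform labels from $[0,1]$. Splitting recursively at the gap with the smallest label produces a tree with distribution $P_{\sigma_0}$.

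Consider the $m-\ell-1$ intervals of $\ell$ consecutive leaves that contain neither the first nor the last leaf. Such an interval is the leaf set of a subtree if and only if its two bordering gaps have smaller labels than its $\ell-1$ inner gaps. This has probability $2/(\ell(\ell+1))$. Given this, the root of the subtree has split $(i,j)$ or $(j,i)$ with probability $2/(\ell-1)$. Let $X\le\nu_{ij}(t)$ count the intervals for which both happen. Since $m\ge32\ell^5$, we have
\[
\mu:=\Ex X=\frac{4(m-\ell-1)}{\ell^3-\ell}\ge\frac{2m}{\ell^3}\ge64\ell^2.
\]
The events for two distinct overlapping intervals exclude each other. The events for two intervals separated by at least one leaf are independent. Each interval is adjacent to at most two others, so $\Var(X)\le3\mu$. Chebyshev's inequality gives $\Pr[X<\mu/2]\le12/\mu<1/32$. As $\delta_{ij}^2\,\mu/2\ge8$, condition (ii) follows.

The family $(\sigma_\eps)$ does not depend on $m$, and $\sum_me^{-|J_m|/16}$ converges. By the Borel--Cantelli lemma, for almost all $\eps$ the bound of Lemma~\ref{lem-cube} holds for all sufficiently large $m$.
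\end{proof}

For the grammar-based encoder of \cite{HL} a much larger lower bound holds, whichever compressor it uses. Its code word for a grammar with $v$ nonterminals starts with $0^{v-1}1$, and there are only $2^{O(v\log v)}$ normal form grammars with at most $v$ nonterminals. So for some $v=\Omega(m/\log m)$, at least half of the trees in $\T_m$ have code words that start with $0^v$. By Kraft's inequality, one of these words has length at least $v+\log_2|\T_m|-1$. For the uniform source from Example~\ref{ex-sources}, the worst-case redundancy of that encoder is thus $\Omega(1/\log m)$.

\subsection{Depth-centric binary tree sources}

Here we need a source that has many different splits but whose trees have size linear in their depth.

\begin{theorem}\label{thm-depth}
There is a constant $\alpha>0$ such that for all sufficiently large $m$ and every tree encoder $E$ there is a monotone depth-centric rule $\sigma$ with $\overline R(E,\sigma,m)\ge\alpha\,m^{-3/5}$.
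\end{theorem}

\begin{proof}
Let $k$ be the largest even integer with $k\le m^{1/5}/4$. We may assume $k\ge20$. For $i,j\ge2$ put $\sigma_0(i,j)=x(i,j)/k^3$, where
\[
x(i,j)=\begin{cases}3k-\min\{i,k\}-\min\{j,k\}&\text{if }\min\{i,j\}\le k,\\0&\text{otherwise.}\end{cases}
\]
The function $x$ is nonincreasing in both arguments, and its nonzero values lie between $k$ and $3k-4$. For $j\ge2$, let $\beta_j$ be the sum of $\sigma_0$ over the pairs in $S_{j+1}$ with both components at least two. This sum has at most $2k$ nonzero terms, so $\beta_j\le6/k\le1/2$. We complete $\sigma_0$ to a splitting rule by
\[
\sigma_0(1,1)=1,\qquad\sigma_0(1,j)=\sigma_0(j,1)=(1-\beta_j)/2\quad(j\ge2).
\]
Let $J=\{(i,j)\mid2\le i<j\le k/2\}$. Then $|J|\ge32$ and $|J|=\Theta(m^{2/5})$. Put $\delta_{ij}=1/(2x(i,j))\ge1/(6k)$ for $(i,j)\in J$, and $\delta_{ij}=0$ otherwise.

We first show that $\beta_{j+1}\ge\beta_j$. Compare $(i,j)$ with $(i,j+1)$ for $2\le i\le j$, and $(j,i)$ with $(j+1,i)$ for $2\le i<j$. If $j\ge k$, the value of $x$ does not change in these $2j-3$ comparisons. If $j<k$, it drops by one in each of them, but the two additional pairs $(j+1,j)$ and $(j+1,j+1)$ have total value at least $2k$.

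It follows that every $\sigma_\eps$ is monotone. Indeed, $\sigma_\eps(1,j)=\sigma_\eps(j,1)$ is nonincreasing in $j$ and at least $1/4$, whereas $\sigma_\eps(i,j)\le3/k^2$ for $i,j\ge2$. Moreover, the perturbation changes $k^3\sigma_0(i,j)$ by at most $1/2$, and only if $2\le i,j\le k/2$. Between such a pair and any neighbouring pair with components at least two, $x$ differs by one. So the perturbation preserves \eqref{eq-mono}.

Next we verify condition (i) of Lemma~\ref{lem-cube}. Let $s_r$ be the expected size of a tree of rank $r$ under $P_{\sigma_0}$. For $r\ge2$, one child of the root has rank $r-1$, so $s_r$ is increasing. The other child has rank at most $\min\{k,r-1\}$ and is a leaf with probability at least $1-6/k$. Hence
\[
s_r\le s_{r-1}+1+\frac6k\,s_{\min\{k,r-1\}}.
\]
With $s_1=1$ this gives $s_k\le k(1+6/k)^k\le e^6k$, and then $s_m\le(1+6e^6)\,m$.

Finally we verify (ii). Let $(i,j)\in J$. The \emph{spine} of a tree is the path from the root that always continues with a child of maximal rank, the left one in case of a tie. It contains one node of every rank up to the rank of the tree. Consider the $m-k-1\ge m/2$ spine nodes of rank at least $k+2$. The subtrees that hang off the spine at these nodes are independent. Each of them has a rank in $\{k/2+1,\ldots,k\}$ with probability at least $2\cdot(k/2)\cdot k^{-2}=1/k$. In that case its own spine has a node of rank $j+1$, whose split is $(i,j)$ or $(j,i)$ with probability at least $2/k^2$. Thus $\nu_{ij}(t)$ is at least a sum $X$ of independent indicator variables with
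\[
\mu:=\Ex X\ge m/k^3\ge1024\,k^2.
\]
Chebyshev's inequality gives $\Pr[X<\mu/2]\le4/\mu<1/32$, and $\delta_{ij}^2\,\mu/2\ge512/36>8$. The theorem now follows from Lemma~\ref{lem-cube}.
\end{proof}

Theorems~\ref{thm-upper}, \ref{thm-leaf}, and~\ref{thm-depth} together yield:

\begin{corollary}
Let $E$ range over all tree encoders, and let $\sigma$ range over all monotone leaf-centric rules or over all monotone depth-centric rules. Then, for $m\to\infty$,
\[
\inf_E\sup_\sigma R(E,\sigma,m)=\Theta(m^{-3/5})\qquad\text{and}\qquad\inf_E\sup_\sigma\overline R(E,\sigma,m)=\Theta(m^{-3/5}).
\]
\end{corollary}

\section{Future research}

Our encoder solves a linear program, and we do not know whether the optimal rate can be reached in nearly linear time. It is also open how close a data structure with fast queries, as in \cite{MNSW}, can come to this rate. For depth-centric sources we have determined the minimax rate, but not the best rate for a source that stays fixed while the depth grows. Finally, condition \eqref{eq-mono} makes sense for trees of any fixed arity, and one may ask which exponents replace $2/5$ there.

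\begin{thebibliography}{99}

\bibitem{As} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296:1021--1024, 1983.

\bibitem{BHLL} A.~R. Barron, C.~Huang, J.~Q. Li, and X.~Luo. The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift for Jorma Rissanen}, Tampere, 2008.

\bibitem{CB} S.~Chatterjee and A.~R. Barron. Information theoretic validity of penalized likelihood. arXiv:1401.6714, 2014.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.

\bibitem{De} L.~Devroye. Limit laws for local counters in random binary search trees. \emph{Random Structures \& Algorithms}, 2(3):303--315, 1991.

\bibitem{GHLS} M.~Ganardi, D.~Hucke, M.~Lohrey, and L.~Seelbach Benkner. Universal tree source coding using grammar-based compression. \emph{IEEE Trans. Inform. Theory}, 65(10):6399--6413, 2019.

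\bibitem{GW} F.~Gao and J.~A. Wellner. Entropy estimate for high-dimensional monotonic functions. \emph{J. Multivariate Anal.}, 98(9):1751--1764, 2007.

\bibitem{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HL} D.~Hucke and M.~Lohrey. Universal tree source coding using grammar-based compression. arXiv:1701.08785, 2017.

\bibitem{KY} J.~C. Kieffer and E.-H. Yang. Grammar-based codes: a new class of universal lossless source codes. \emph{IEEE Trans. Inform. Theory}, 46(3):737--754, 2000.

\bibitem{KYS} J.~C. Kieffer, E.-H. Yang, and W.~Szpankowski. Structural complexity of random binary trees. In \emph{Proc. ISIT 2009}.

\bibitem{MNSW} J.~I. Munro, P.~K. Nicholson, L.~Seelbach Benkner, and S.~Wild. Hypersuccinct trees -- new universal tree source codes for optimal compressed tree data structures and range minima. In \emph{Proc. ESA 2021}. arXiv:2104.13457.

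\bibitem{Ri} J.~Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Trans. Inform. Theory}, 30(4):629--636, 1984.

\bibitem{SLW} L.~Seelbach Benkner, M.~Lohrey, and S.~Wagner. Average case analysis of leaf-centric binary tree sources. arXiv:1804.10396.

\bibitem{Sh} G.~I. Shamir. Universal source coding for monotonic and fast decaying monotonic distributions. arXiv:0704.0838, 2007.

\bibitem{ZYK} J.~Zhang, E.-H. Yang, and J.~C. Kieffer. A universal grammar-based code for lossless compression of binary trees. \emph{IEEE Trans. Inform. Theory}, 60(3):1373--1386, 2014.

\end{thebibliography}

\end{document}
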